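# Ordinal Graphical Models without Parametric Assumptions: Graph Recovery under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for ordinal data are usually built from parametric odds ratios or from a quantized Gaussian vector. We show that the graph can be learned with no parametric form. We assume that the density is positive, that it is totally positive (MTP₂) after some scales are reversed, and that every edge carries an expected conditional covariance of magnitude at least $\kappa$. A randomized greedy method then recovers the graph on $p$ nodes from $O(\kappa^{-2}\log p)+N(\kappa)$ samples, in time quadratic in $p$. The first term is optimal, even for locating a single edge among fair bits. The second is exponential in a power of $1/\kappa$, but does not depend on $p$, the number of categories, the degree or the order of the interactions. The same method recovers the graph of a quantized latent vector without assuming normality, if each category that merges latent values has probability at most $\kappa/(4d)$, where $d$ is the maximum degree. For bounded $d$ this requirement is sharp up to a constant. For fully observed models, the best possible additive term lies between $e^{c/\kappa}$ and $e^{C\kappa^{-1}\log(1/\kappa)}$, and it is polynomial in $1/\kappa$ for pairwise interactions. If the edges are merely monotone, with arbitrary signs, the sample size must grow with the number of categories.

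## 1. Introduction

A Markov random field (MRF) records in a graph which variables remain dependent once all the others are known. In many applications the variables are ordinal, as with questionnaire items, ratings and disease grades. Such measurements come with an order, but rarely with a reason to prefer one parametric family to another.

Suggala et al. (2017) organize ordinal graphical models into two approaches. The first places an MRF on the observed variables by specifying their conditional odds ratios. They show that two classical choices of odds ratio can fail to define a joint distribution, while the consecutive ratio choice gives a pairwise exponential family. Efficient methods exist for general discrete MRFs (Bresler, 2015; Hamilton et al., 2017; Klivans & Meka, 2017; Wu et al., 2019). Their sample sizes grow with the number of categories and exponentially with a bound on the potentials. For interactions of order $r$, their running time is about $p^r$.

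The second approach places the MRF on a latent vector and treats the data as its quantization. Suggala et al. (2017) recover the latent graph from polychoric correlations. Their guarantee, like related ones (Fan et al., 2017; Feng & Ning, 2019; Lee & Gu, 2026), rests on latent normality, which is what lets bivariate margins determine conditional independence.

In both approaches, then, the guarantees come from a parametric form. Some assumption is unavoidable, since conditional independence given a continuous variable cannot be tested in general (Shah & Peters, 2020). We ask whether an assumption about *order alone* is enough.

A natural candidate is multivariate total positivity (Karlin & Rinott, 1980). It survives increasing relabelings and the merging of adjacent categories, and for positive densities it implies faithfulness (Fallat et al., 2017). High-dimensional recovery under this condition is known for Gaussians (Wang et al., 2020; Kelner et al., 2020) and for ferromagnetic Boltzmann machines with bounded weights (Bresler et al., 2019; Goel, 2019). The closest work is that of Goel, who applies the greedy scheme of Bresler (2015) to average conditional covariances. We borrow that statistic and the grow-then-prune design. In Goel's bound, $\log p$ is multiplied by a factor exponential in the inverse squared covariance threshold. Hore et al. (2025) use stochastic monotonicity to obtain a valid test of a single conditional independence.

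In this paper we show that total positivity and a minimum edge strength $\kappa$ are enough for graph recovery. As $p$ grows, dropping the parametric form costs only an absolute constant factor in sample size. The result covers the observed graph, as in the first approach. When the categories are fine enough it also covers the latent graph, as in the second. We then bound the minimax sample size from both sides. Finally, we show that neither the condition on the categories nor the condition on the signs can simply be removed.

The contribution is theoretical. The additive terms in our bounds are too large for practical use, and we report no experiments. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Totally Positive Ordinal Graphical Models

### 2.1. The Model

Let $V=\{1,\dots,p\}$ with $p\ge2$. Each coordinate of $Z=(Z_s)_{s\in V}$ ranges over a finite subset of $\mathbb R$ or an open interval. We assume that $Z$ has a positive continuous density $f$, with respect to the corresponding counting and Lebesgue measures, and that all marginal densities are finite.

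The graph $G$ joins $s$ and $t$ unless $Z_s$ and $Z_t$ are independent given $Z_{\setminus\{s,t\}}$. We write $N(s)$ for the neighbors of $s$, and $d$ for the maximum degree. The model has *order at most $r$* if $\log f$ is a sum of functions of at most $r$ coordinates each.

We observe $n$ independent copies of $Y$, where $Y_s=q_s(Z_s)$ for unknown nondecreasing maps $q_s$. The values of $Y_s$ are its *categories*. A category is *coarse* if it contains more than one latent value. The *resolution* $h$ is the largest probability of a coarse category, and $h=0$ if there is none.

Thus $Y=Z$ gives an observed MRF with $h=0$, whatever the number of categories. Cutting continuous variables into $M$ equally likely categories gives $h=1/M$.

The density is MTP₂ if
$$f(z)f(z')\le f(z\wedge z')f(z\vee z')\quad\text{for all }z,z'.$$
For a positive table this says that every log odds ratio of adjacent levels of two variables, given all the others, is nonnegative.

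### 2.2. Edge Strength and Sparsity

Fix known nondecreasing scores $X_s=u_s(Y_s)\in[0,1]$, for example equally spaced ones. The *strength* of a pair is
$$\kappa_{st}=\big|\mathbb E\operatorname{Cov}(X_s,X_t\mid Z_{\setminus\{s,t\}})\big|.$$
It is zero when $s$ and $t$ are not adjacent. Our conditions are the following.

**(C-1)** The density becomes MTP₂ when some unknown set of scales is reversed.

**(C-2)** Every edge has $\kappa_{st}\ge\kappa$, for a known $\kappa\in(0,1/4]$.

Condition (C-2) plays the role of the usual minimum signal condition. Very strong couplings can make $\kappa$ small, but they enter our bounds in no other way. Sparsity need not be assumed.

**Proposition 1.** *Under (C-1) and (C-2), $d\le D:=\lfloor 1/(16\kappa^2)\rfloor$, and every clique has at most $1+1/(4\kappa)$ nodes. In particular, the order is at most $1+1/(4\kappa)$.*

**Contrast with the parametric models:** A consecutive ratio model satisfies (C-1) if every cycle of its graph has an even number of negative edge parameters. So does a probit model whose partial correlations obey the same rule. This covers all trees, and the signed grids in the simulations of Suggala et al. (2017). Condition (C-1) also allows non-Gaussian latent laws and interactions of any order. It excludes unbalanced sign patterns, which the parametric methods can handle.

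## 3. Estimation of the Graph

Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$. Set
$$k=\lceil100\kappa^{-4}\rceil,\qquad \varepsilon=1/k,\qquad k'=2Dk^2,\qquad K=2k'+k .$$
Then $\varepsilon\le D\varepsilon\le\kappa^2/1600$ and $K\le\kappa^{-C}$.

### 3.1. Estimation of Bins

The *$j$-quantile partition* of a distribution on $\mathbb R$ consists of its $i/j$-quantiles for $0<i<j$, taken as singletons, and the open intervals that they delimit. It has at most $2j$ parts, and each open interval has mass at most $1/j$.

For each $t$, take the $k'$-quantile partition of the empirical law of $Y_t$ in the first part of the sample. Refine it by the value of $\lfloor kX_t\rfloor$. This gives at most $K$ intervals, which we call *bins*. Let $B_t$ be the index of the bin containing $Y_t$.

### 3.2. A Direct Estimation Method

Fix a node $s$. For $S\subseteq V\setminus\{s\}$ and $t\notin S\cup\{s\}$, define
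$$\Gamma(t\mid S)=\mathbb E\operatorname{Cov}(X_s,X_t\mid B_S).$$
Given a batch of $b$ observations, group them into cells by the value of $B_S$, and put
$$\widehat\Gamma(t\mid S)=\frac1b\sum_{\text{cells }\mathcal C}\ \sum_{i\in\mathcal C}(X_s^i-\bar X_s^{\mathcal C})(X_t^i-\bar X_t^{\mathcal C}),$$
where bars denote cell means. We say that $t$ *passes given $S$* if $|\widehat\Gamma(t\mid S)|\ge3\kappa/4$.

Let $R=2\lceil\kappa^{-2}\rceil$. Divide the second part of the sample into $R$ batches of size $b=\lfloor n_0/R\rfloor$, and let $\lambda=2e^{-b\kappa^2/128}$.

**Step 1:** If $p-1\le R$, set $S=V\setminus\{s\}$. Otherwise start from $S=\emptyset$ and weights $w_t=1$. For $i=1,\dots,R$:

1. Using batch $i$, test every $t\notin S\cup\{s\}$ given $S$. Multiply $w_t$ by $\lambda$ if $t$ fails.
2. Draw one $t\notin S\cup\{s\}$ with probability proportional to $w_t$, and add it to $S$.

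**Step 2:** Using the third part of the sample, declare $t\in S$ a neighbor of $s$ if it passes given $S\setminus\{t\}$.

The update in Step 1 is of the multiplicative weights type (Littlestone & Warmuth, 1994). A single batch is too small to classify $p$ candidates correctly, and the weights pool evidence across batches that use different conditioning sets.

### 3.3. A Penalized Least Squares Method

Our second estimator is exhaustive and has a smaller additive term. It takes a bound $r\ge2$ on the order. By Proposition 1, $r=\lfloor1+1/(4\kappa)\rfloor$ is always valid.

Let $J=k'+2$. For $S\subseteq V\setminus\{s\}$ with $|S|\le D$, consider the functions
$$g(B_S)=\frac{\sum_{j=1}^J x_j\prod_{Q}\theta_{j,Q}(B_Q)}{\sum_{j=1}^J\prod_{Q}\theta_{j,Q}(B_Q)}.\tag{1}$$
Here $x_j\in[0,1]$, the set $Q$ ranges over subsets of $S$ with $0\le|Q|\le r-1$, and each $\theta_{j,Q}$ is a table of positive numbers. Let $\mathcal F_S$ be the finite class obtained by rounding these functions down to multiples of $\varepsilon$.

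We estimate $N(s)$ by a set $S$ that minimizes
$$\min_{g\in\mathcal F_S}\ \frac1{n_0}\sum_i\big(X_s^i-g(B_S^i)\big)^2+\kappa^2|S|,\tag{2}$$
where the sum runs over the second part of the sample.

### 3.4. Theoretical Properties

Let $\delta\in(0,1)$. Neither estimator needs to know $d$, $h$ or the reversals in (C-1).

**Theorem 1.** *Suppose that (C-1) and (C-2) hold and that $dh\le\kappa/4$. If*
$$n\ \ge\ \frac{C\log(p/\delta)}{\kappa^2}+\exp\!\Big(\frac{C\log(1/\kappa)}{\kappa^2}\Big),$$
*then the method of Section 3.2 recovers $G$ with probability at least $1-\delta$. It uses $O(p^2n+pn\log n)$ arithmetic operations.*

**Theorem 2.** *Suppose that (C-1) and (C-2) hold, that the order is at most $r$, and that $dh\le\kappa^2/100$. If*
$$n\ \ge\ \frac{C\log(p/\delta)}{\kappa^2}+\kappa^{-Cr},$$
*then the method of Section 3.3 recovers $G$ with probability at least $1-\delta$.*

The conditions on $h$ hold automatically for an observed MRF. In particular, every totally positive pairwise MRF satisfying (C-2) can be learned from $C\kappa^{-2}\log p+\kappa^{-C}$ samples. For a continuous latent vector, Theorem 1 shows that $4d/\kappa$ equally likely categories suffice.

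For fixed $\kappa$, the sample size of Theorem 2 is also attained in time quadratic in $p$. If $\log p$ exceeds the additive term of Theorem 1, use the first method. Otherwise $p$ is bounded by a function of $\kappa$, and the search in (2) costs $n$ times a (very large) function of $\kappa$.

**Proof Sketch:** Total positivity has two consequences. First, conditioning on fewer or coarser variables never lowers an expected conditional covariance, so a neighbor is likely to pass every test. Second, a bounded monotone function of $d$ coordinates has mean oscillation at most $d\rho$ over cells whose sides have probability at most $\rho$. This replaces smoothness and removes the number of categories from the bounds.

At most $\kappa^{-2}$ of the draws in Step 1 can be informative. A supermartingale shows that the remaining draws force the total weight below that of any undiscovered neighbor. For Theorem 2, each omitted neighbor adds at least $4\kappa^2$ to the risk, while the class (1) is small and approximates the true regression. The full proofs are in Appendices A to C.

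## 4. Lower Bounds

### 4.1. Sample Size

Let $n^*(p,\kappa,r)$ be the least $n$ with the following property. For every choice of state spaces and scores, some estimator recovers $G$ with probability at least $3/4$ in every model with $Y=Z$ and order at most $r$ that satisfies (C-1) and (C-2).

**Theorem 3.** *If $2\le r\le c/\kappa$ and $p\ge r^2$, then*
$$c\Big(\frac{\log p}{\kappa^2}+(r\kappa)^{-cr}\Big)\ \le\ n^*(p,\kappa,r)\ \le\ \frac{C\log p}{\kappa^2}+\kappa^{-Cr}.$$
*If the order is unrestricted, $\kappa\le c$ and $p\ge\kappa^{-2}$, then*
$$c\Big(\frac{\log p}{\kappa^2}+e^{c/\kappa}\Big)\ \le\ n^*(p,\kappa,p)\ \le\ \frac{C\log p}{\kappa^2}+e^{C\kappa^{-1}\log(1/\kappa)}.$$

An exponential additive term is therefore unavoidable. We do not close the logarithmic gap in its exponent.

### 4.2. Resolution of the Categories

**Proposition 2.** *Let $\kappa\le1/32$. There are two models on three nodes that satisfy (C-1), (C-2) and $h\le16\kappa$, and that have the same law of $Y$ but different graphs.*

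For bounded degree, the resolution required by Theorem 1 is thus necessary up to a constant, even with infinite data.

### 4.3. Monotone Edges with Arbitrary Signs

Call a positive table *edgewise monotone* if, for each pair of variables, the conditional log odds ratios of adjacent levels are all nonnegative or all nonpositive. Condition (C-1) adds only that these signs are balanced around cycles.

**Proposition 3.** *There is an absolute constant $\kappa_0>0$ such that the following holds for all $M\ge4$. For suitable scores, recovering with probability $3/4$ the graph of every edgewise monotone model on four observed variables, with at most $M$ categories and all edge strengths at least $\kappa_0$, requires $n\ge c\sqrt M$.*

The results of this section are proved in Appendix D.

## Appendix A. Consequences of Total Positivity

Reversing a scale replaces $X_s$ by $1-X_s$. This preserves intervals, strengths, the outcomes of our tests and the family (1). We may therefore assume in Appendices A to C that $f$ itself is MTP₂.

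We use three standard facts (Karlin & Rinott, 1980; Fallat et al., 2017).

- **(P1)** MTP₂ is preserved by marginalizing, by fixing coordinates, by restricting to a product of intervals, and by replacing a coordinate with its index in a finite partition into intervals.
- **(P2)** Bounded nondecreasing functions of an MTP₂ vector have nonnegative covariance.
- **(P3)** If $\phi$ is bounded and nondecreasing, then $\mathbb E[\phi(Z)\mid Z_S=z_S]$ is nondecreasing in $z_S$.

Write $m_s=\mathbb E[X_s\mid Z_{\setminus s}]$. By the Hammersley–Clifford theorem and (P3), it is a nondecreasing function of $Z_{N(s)}$.

**Lemma 1.** *Let $W=(w_j(Z_j))_{j\ne s,t}$, where each $w_j$ is the identity or a nondecreasing function with finitely many values. Let $U$ and $U'$ be bounded nondecreasing functions of $Z_s$ and $Z_t$ respectively. Then*
$$\mathbb E\operatorname{Cov}(U,U'\mid W)\ \ge\ \mathbb E\operatorname{Cov}(U,U'\mid Z_{\setminus\{s,t\}})\ \ge\ 0.$$

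*Proof.* The second inequality follows from (P1) and (P2). By the law of total covariance, the difference of the two expectations is
$$\mathbb E\operatorname{Cov}\big(\mathbb E[U\mid Z_{\setminus\{s,t\}}],\ \mathbb E[U'\mid Z_{\setminus\{s,t\}}]\ \big|\ W\big).$$
Both arguments are nondecreasing by (P3), and the conditional law given $W$ is MTP₂ by (P1). Now apply (P2). ∎

We also need an elementary inequality. Let $\mathcal G\subseteq\mathcal G'$ be σ-fields, and let $T\in[0,1]$ be $\mathcal G'$-measurable. Put $\Delta=\mathbb E[X_s\mid\mathcal G']-\mathbb E[X_s\mid\mathcal G]$. Then $\mathbb E\operatorname{Cov}(X_s,T\mid\mathcal G)=\mathbb E[\Delta(T-\frac12)]$, so Cauchy–Schwarz gives
$$\mathbb E\Delta^2\ \ge\ 4\big(\mathbb E\operatorname{Cov}(X_s,T\mid\mathcal G)\big)^2.\tag{3}$$

**Lemma 2.** *For every $S\subseteq V\setminus\{s\}$ and every bounded function $g$,*
$$\mathbb E\big(m_s-g(Z_S)\big)^2\ge4\kappa^2\,|N(s)\setminus S|.$$

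*Proof.* The left side is smallest for $g=\mathbb E[X_s\mid Z_S]$. Reveal the coordinates in $N(s)\setminus S$ one at a time. This writes $m_s-g$ as a sum of orthogonal increments. By (3) and Lemma 1, each has second moment at least $4\kappa^2$. ∎

**Proof of Proposition 1.** Lemma 2 with $S=\emptyset$ and $g=1/2$ gives $4\kappa^2|N(s)|\le1/4$.

Now let $Q$ be a clique with $\omega$ nodes. Since $X_s=\int_0^1\mathbf 1[X_s>a]\,da$, averaging over independent uniform thresholds shows that there are $a_s$ for which $\xi_s=\mathbf 1[X_s>a_s]$ satisfy
$$\sum_{s\ne t\in Q}\mathbb E\operatorname{Cov}(\xi_s,\xi_t\mid Z_{\setminus\{s,t\}})\ge\omega(\omega-1)\kappa.$$
The sum is over ordered pairs. Discard any $\xi_s$ that is almost surely constant. The others have a positive MTP₂ law $\mu$. Let $c_{st}$ be the expected covariance of $\xi_s$ and $\xi_t$ given the other $\xi$'s. By Lemma 1, $\sum_{s\ne t}c_{st}\ge\omega(\omega-1)\kappa$.

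Let $x^s$ denote $x$ with bit $s$ flipped, and put
$$\psi_s(x)=(2x_s-1)\sqrt{\mu(x^s)/\mu(x)}.$$
Then $\mathbb E\psi_s^2=1$. Fix the bits other than $s$ and $t$. Let $\mu_{ij}$ be the four resulting probabilities, and set $\alpha=\sqrt{\mu_{00}\mu_{11}}$ and $\beta=\sqrt{\mu_{01}\mu_{10}}$. We have $\alpha\ge\beta$ and $\alpha+\beta\le\frac12\sum_{ij}\mu_{ij}$. Summing over the fixed bits,
$$\mathbb E\psi_s\psi_t=-2\sum(\alpha-\beta),\qquad c_{st}=\sum\frac{\alpha^2-\beta^2}{\sum_{ij}\mu_{ij}}\le\frac12\sum(\alpha-\beta).$$
Hence $\mathbb E\psi_s\psi_t\le-4c_{st}$, and
$$0\le\mathbb E\Big(\sum_s\psi_s\Big)^2\le\omega-4\omega(\omega-1)\kappa.$$
This bounds $\omega$. The bound on the order follows from the Hammersley–Clifford theorem. ∎

**Lemma 3.** *Let $Z$ be an MTP₂ vector with at most $d$ coordinates. Partition each coordinate into finitely many intervals, each of which is a single point or has probability at most $\rho$. Let $A$ be the vector of interval indices. If $m$ is nondecreasing with values in $[0,1]$, then the oscillation of $m$ on the cell $A$ has expectation at most $d\rho$.*

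*Proof.* Choose points $z_i^-(a)\le z_i^+(a)$ in the $a$-th interval of coordinate $i$. Pass from $m(z^-(A))$ to $m(z^+(A))$ by changing one coordinate at a time. The $i$-th difference has the form
$$\phi\big(A_{\setminus i},z_i^+(A_i)\big)-\phi\big(A_{\setminus i},z_i^-(A_i)\big),$$
where $\phi\in[0,1]$ is nondecreasing in all its arguments.

For each interval $a$ of positive probability, put
$$e_a^\pm=\mathbb E\big[\phi(A_{\setminus i},z_i^\pm(a))\mid A_i=a\big].$$
If $a<a'$, then $z_i^+(a)\le z_i^-(a')$. Applying (P3) to the MTP₂ vector $A$ therefore gives $e_a^+\le e_{a'}^-$. Consequently $\sum_a(e_a^+-e_a^-)\le1$. Single points have $e_a^+=e_a^-$, so
$$\sum_a\mathbb P(A_i=a)(e_a^+-e_a^-)\le\rho.$$
Summing over $i$ gives $\mathbb E[m(z^+(A))-m(z^-(A))]\le d\rho$.

Finally, let $z^\pm$ tend monotonically to the ends of the intervals, taking an endpoint itself whenever it belongs to the interval. Monotone convergence completes the proof. ∎

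## Appendix B. Proof of Theorem 1

### B.1. The Bins

Let $A_t$ be the index of $Y_t$ in the $k$-quantile partition of its true law. On the latent scale this is a partition into at most $2k$ intervals. Each is a point or has probability at most $\rho:=h+\varepsilon$. Fix a representative point in each nonempty interval, and let $z^\circ(A)$ be the vector of representatives. With $N=N(s)$, Lemma 3 gives
$$\mathbb E\big|m_s(Z_N)-m_s(z^\circ(A_N))\big|\le d\rho.\tag{4}$$

**Lemma 4.** *Suppose that $n\ge C\kappa^{-2}\log(p/\delta)+\kappa^{-C}$. With probability at least $1-\delta/2$ over the first part of the sample, there are maps $\pi_t$ such that, for every $s$,*
$$\mathbb P\big(A_t\ne\pi_t(B_t)\text{ for some }t\in N(s)\big)\le\kappa^2/100.$$

*Proof.* Call a bin *split* if it is not contained in one interval of the true partition. Let $\pi_t$ send each unsplit bin to the interval containing it, and each split bin to any nonempty interval.

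Each coordinate has at most $2k$ split bins. A split bin contains more than one category, so its empirical mass is at most $1/k'$. The event $E_s$ that some $Y_t$ with $t\in N(s)$ lies in a split bin thus has empirical mass at most $2Dk/k'=\varepsilon$.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, it implies that with probability at least $1-\delta'$ every set $E$ in the class satisfies
$$\mathbb P(E)\le2\widehat{\mathbb P}(E)+\frac4{n_0}\big(\log\mathbb S(2n_0)+\log(4/\delta')\big).$$
Apply this, with $\delta'=\delta/(2p)$, to unions over $t\in N(s)$ of $2k$ intervals in coordinate $t$. Here $\mathbb S(2n_0)\le(2n_0+1)^{4Dk}$. The assumed sample size then gives $\mathbb P(E_s)\le\kappa^2/100$. Take a union bound over $s$. ∎

From now on we condition on bins that satisfy Lemma 4.

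### B.2. The Tests

By Lemma 1, $\Gamma(t\mid S)\ge0$ always, and
$$\Gamma(t\mid S)\ge\kappa\quad\text{if }t\in N(s).\tag{5}$$

Suppose instead that $N=N(s)\subseteq S$. Let $g=m_s(z^\circ(\pi(B_N)))$, which is a function of $B_S$. Since $X_t-\mathbb E[X_t\mid B_S]$ is a function of $Z_{\setminus s}$ bounded by one, (4) and Lemma 4 give
$$\Gamma(t\mid S)=\mathbb E\big[(m_s-g)(X_t-\mathbb E[X_t\mid B_S])\big]\le d\rho+\frac{\kappa^2}{100}\le\frac\kappa2 .\tag{6}$$

**Lemma 5.** *Let $|S|\le R$, and use a fresh batch of size $b\ge2K^R/\kappa$. Except with probability $2e^{-b\kappa^2/128}$, the node $t$ passes if $\Gamma(t\mid S)\ge\kappa$ and fails if $\Gamma(t\mid S)\le\kappa/2$.*

*Proof.* Given that a cell holds $j$ observations, its sum of cross products has mean $(j-1)_+$ times the covariance within that cell. There are at most $K^R$ cells, and each covariance is at most $1/4$ in magnitude. Hence $|\mathbb E\widehat\Gamma-\Gamma|\le K^R/(4b)\le\kappa/8$.

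Adding a point $(x,x')$ to a cell with $j$ points changes its sum by $\frac j{j+1}(x-\bar x)(x'-\bar x')$, which is at most one in magnitude. Replacing an observation therefore changes $\widehat\Gamma$ by at most $2/b$. McDiarmid's inequality gives $\mathbb P(|\widehat\Gamma-\mathbb E\widehat\Gamma|\ge\kappa/8)\le2e^{-b\kappa^2/128}$. ∎

The sample size in Theorem 1 ensures that $b\ge2K^R/\kappa$, that $2\lambda\le1$ and that $Rb\ge n/4$.

### B.3. Step 1 Finds Every Neighbor

There is nothing to prove if $p-1\le R$. Otherwise let $t_i$ be the $i$-th draw and $S_i=\{t_1,\dots,t_i\}$. Put
$$I_i=\mathbf 1\big[\Gamma(t_i\mid S_{i-1})\le\kappa/2\big].$$

The score $X_t$ is within $\varepsilon\le\kappa/4$ of a $[0,1]$-valued function of $B_t$. If $I_i=0$, then (3) shows that $\mathbb E[X_s\mid B_{S_i}]-\mathbb E[X_s\mid B_{S_{i-1}}]$ has second moment at least $\kappa^2/4$. For any fixed sequence of draws these increments are orthogonal, and $\operatorname{Var}X_s\le1/4$. So at most $\kappa^{-2}$ draws have $I_i=0$, and in every run
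$$I_1+\dots+I_R\ge R/2.\tag{7}$$

Let $W_i$ be the total weight of the candidates in round $i$, after the update and before the draw. Set $W_0=p$, so that $W_i\le W_{i-1}$ for all $i$. Let $\mathcal H_{i-1}$ be the history before round $i$.

The draw is proportional to the updated weights $w_t^{\rm new}$. Hence
$$\mathbb E[I_iW_i\mid\mathcal H_{i-1}]=\sum_{t:\ \Gamma(t\mid S_{i-1})\le\kappa/2}\mathbb E[w_t^{\rm new}\mid\mathcal H_{i-1}]\le2\lambda W_{i-1}.$$
The inequality holds because each such $t$ keeps its weight with probability at most $\lambda$, and otherwise has it multiplied by $\lambda$. It follows that
$$\mathbb E\big[(2\lambda)^{-I_i}W_i\mid\mathcal H_{i-1}\big]\le2W_{i-1}.$$
Thus $2^{-i}(2\lambda)^{-(I_1+\dots+I_i)}W_i$ is a supermartingale. By (7),
$$\mathbb EW_R\le p\,2^R(2\lambda)^{R/2}.\tag{8}$$

By (5) and Lemma 5, a neighbor fails each of its tests with conditional probability at most $\lambda$. The probability that some neighbor fails $R/4$ or more tests is therefore at most $p\,2^R\lambda^{R/4}$.

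If this does not happen and some neighbor is never drawn, then $W_R\ge\lambda^{R/4}$. By (8) and Markov's inequality, that has probability at most $p\,2^{3R/2}\lambda^{R/4}$.

Summing over $s$, the probability that Step 1 misses any neighbor of any node is at most
$$2p^2\,2^{3R/2}\lambda^{R/4}\le2p^2\,4^Re^{-n\kappa^2/2048}\le\delta/4.$$

### B.4. Step 2 and the Running Time

Suppose that $N(s)\subseteq S$. Given $S\setminus\{t\}$, a neighbor $t$ satisfies (5), and any other $t\in S$ satisfies (6). The third part of the sample is independent of $S$. By Lemma 5, all decisions at all nodes are correct except with probability $2p^2e^{-n_0\kappa^2/128}\le\delta/4$. Together with Lemma 4, the total error probability is at most $\delta$.

The bins cost $O(pn\log n)$ operations. Encode each cell as an integer in base $K$, so that there are at most $K^R\le b$ codes. A round of Step 1 then costs $O(pb)$. In Step 2, the code for $S\setminus\{t\}$ is obtained from that for $S$ by zeroing one digit, so the step costs $O(pn)$. Each node therefore costs $O(pn)$. ∎

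## Appendix C. Proof of Theorem 2

Fix $s$, write $N=N(s)$, and condition on bins that satisfy Lemma 4.

**Lemma 6.** *Some $g^*\in\mathcal F_N$ satisfies $\mathbb E(m_s-g^*)^2\le\kappa^2/20$.*

*Proof.* We first reduce $Z_s$ to at most $J$ values. Write $X_s=x(Z_s)$ and
$$\tau(z)=x(z)+\sum_{t\in N}\mathbb E[A_t\mid Z_s=z].$$
Every summand is nondecreasing, and the range of $\tau$ has length at most $2Dk$. Grouping $z$ by $\lfloor\tau(z)/\varepsilon\rfloor$ gives at most $J$ groups. Discard those of probability zero. Let $v_j$ be the probability of group $j$, and pick a point $z_j$ in it.

By (P3), the conditional laws of $A_N$ given $Z_s=z$ increase stochastically in $z$. Strassen's theorem couples any two of them so that one vector dominates the other. Since the indices are integers, the two vectors differ with probability at most the sum of the differences of their means. Within a group this sum is at most $\varepsilon$.

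Define $(\tilde Z_s,\tilde Z_N)$ by taking $\tilde Z_s=z_j$ with probability $v_j$, and then drawing $\tilde Z_N$ from $f(z_N\mid z_j)$. This law is MTP₂, because its density is $f(z_j,z_N)$ times a function of $j$. Let $\tilde X=x(\tilde Z_s)$, and let $\tilde A$ be the interval indices of $\tilde Z_N$. The previous paragraph gives a coupling with
$$|X_s-\tilde X|\le\varepsilon,\qquad\mathbb P(A_N\ne\tilde A)\le\varepsilon.$$

The regression under the new law is the nondecreasing function
$$\tilde m(z_N)=\frac{\sum_jx(z_j)\,v_jf(z_N\mid z_j)}{\sum_jv_jf(z_N\mid z_j)}.$$
Under this law each interval is a point or has probability at most $\rho+\varepsilon$.

Put $g_0=m_s\circ z^\circ$, $g=\tilde m\circ z^\circ$ and $\sigma=\operatorname{sign}(g_0-g)$. Using (4), then the coupling, then Lemma 3 for the new law,
$$\begin{aligned}\mathbb E|g_0(A_N)-g(A_N)|&\le\mathbb E\big[\sigma(A_N)(X_s-g(A_N))\big]+d\rho\\&\le\mathbb E\big[\sigma(\tilde A)(\tilde X-g(\tilde A))\big]+3\varepsilon+d\rho\\&\le d(\rho+\varepsilon)+3\varepsilon+d\rho.\end{aligned}$$
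Applying (4) once more gives $\mathbb E|m_s-g(A_N)|\le3dh+7D\varepsilon$.

Next we check that $g$ has the form (1). The ratio $f(z_j,z_{\setminus s})/f(z_1,z_{\setminus s})$ depends only on $z_N$, and it equals $f(z_N\mid z_j)/f(z_N\mid z_1)$ up to a constant. Fixing the coordinates outside $N\cup\{s\}$ shows that it is a product of positive functions of at most $r-1$ coordinates of $z_N$. So $g$ has the form (1) in the variables $A_t$, after splitting a term if there are fewer than $J$.

Substituting $\pi_t(B_t)$ for $A_t$ preserves this form, and rounding gives $g^*\in\mathcal F_N$. By Lemma 4,
$$\mathbb E(m_s-g^*)^2\le\mathbb E|m_s-g^*|\le3dh+8D\varepsilon+\kappa^2/100\le\kappa^2/20.\qquad∎$$

**Lemma 7.** *$F:=\max_{|S|\le D}|\mathcal F_S|$ satisfies $\log F\le\kappa^{-Cr}$.*

*Proof.* The functions (1) have at most $P=J(1+(1+DK)^{r-1})\le\kappa^{-Cr}$ real parameters. A rounded function is determined by the signs of
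$$\sum_j(x_j-i\varepsilon)\prod_Q\theta_{j,Q}(b_Q),$$
for $0\le i\le k$ and all values $b$ of $B_S$. These are at most $L=(k+1)K^D$ polynomials in the parameters, each of degree at most $P$.

By Warren's theorem (see Goldberg & Jerrum, 1995), $L$ polynomials of degree at most $P$ in $P$ variables have at most $(8ePL)^P$ sign patterns, zeros included. Take logarithms. ∎

As in the analysis of best subset selection (Wainwright, 2009), we now count candidate sets by their overlap with $N$.

For $g\in\mathcal F_S$, let $L_g=(X_s-g)^2-(X_s-m_s)^2$ and $\Delta_g=\mathbb E(g-m_s)^2$. Then $|L_g|\le1$, $\mathbb EL_g=\Delta_g$ and $\mathbb EL_g^2\le4\Delta_g$. Bernstein's inequality shows that, with probability at least $1-2e^{-x}$,
$$|\widehat{\mathbb E}L_g-\Delta_g|\le\Delta_g/2+6x/n_0.\tag{9}$$
Use $x=x_0+2|S\setminus N|\log p$, where $x_0=\log(12\cdot2^DFp/\delta)$. The failure probabilities, summed over $S$ and $g$, total at most
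$$2Fe^{-x_0}\,2^D(1+p^{-2})^p\le\delta/(2p).$$
By Lemma 7, the assumed sample size gives $12x_0/n_0\le\kappa^2/4$ and $12\log p/n_0\le\kappa^2/2$.

Take $S\ne N$, and let $i=|S\setminus N|$ and $j=|N\setminus S|$. Lemma 2 gives $\Delta_g\ge4j\kappa^2$. By (9) and Lemma 6, the objective (2) at $(S,g)$ exceeds its value at $(N,g^*)$ by at least
$$2j\kappa^2-\frac{3\kappa^2}{40}-\frac{12x_0+12i\log p}{n_0}+(i-j)\kappa^2\ \ge\ \kappa^2\Big(j+\frac i2-\frac{13}{40}\Big)>0.$$
So $N$ is the unique minimizer. A union bound over $s$, together with Lemma 4, completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1. Proof of Theorem 3

The upper bounds follow from Theorem 2 and Proposition 1.

**The logarithmic term.** On $\{\pm1\}^p$, with scores $0$ and $1$, consider the laws $2^{-p}(1+4\kappa\sigma_s\sigma_t)$ for $s<t$. Each is positive and MTP₂, and has a single edge, of strength $\kappa$. Each has Kullback–Leibler divergence at most $16\kappa^2$ from the uniform law. Fano's inequality gives $\frac34\log\binom p2\le16n\kappa^2+\log2$. For $p\ge4$ this yields $n\ge\log p/(64\kappa^2)$.

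This also implies the additive term when $r\le4$. For $r\ge5$ we hide a random confounder in the manner of Paninski (2008), while keeping the law MTP₂ and every edge strong.

**Construction.** Let $\ell=r-2\ge3$ and $M\ge2$. There are two variables $\sigma_1,\sigma_2\in\{\pm1\}$, and $\ell$ blocks $y^1,\dots,y^\ell$ of $\ell$ variables each. Each block variable takes $M$ equally spaced values from $-1$ to $1$. Scores map $[-1,1]$ affinely onto $[0,1]$. The remaining $p-\ell^2-2$ nodes are independent fair bits.

Put $T_j=\sum_iy_i^j$, $T=\sum_jT_j$, $a=1/(16\ell M^2)$ and
$$w=\exp\Big(\sum_j\frac{T_j^2}{4\ell}+\frac{(\sigma_1+\sigma_2)T}{\ell}\Big).$$
For sign-valued functions $\phi_j$, let $\chi_j=\operatorname{sign}(y_1^j-y_2^j)\,\phi_j(y_3^j,\dots,y_\ell^j)$, with $\operatorname{sign}0=0$. Define
$$P_\phi\propto w\prod_j(1+a\sigma_1\chi_j)(1+a\sigma_2\chi_j),\qquad\bar P\propto w\prod_j(1+a^2\sigma_1\sigma_2\chi_j^2).$$
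The law $\bar P$ does not depend on $\phi$. Swapping $y_1^j$ and $y_2^j$ preserves $w$ and negates $\chi_j$, so all these laws have the same normalizing constant.

**Total positivity.** Consider two variables in one block, or a block variable and some $\sigma_i$. Their adjacent log odds ratios under $w$ are at least $2/(\ell M^2)$. The extra factor of each block has logarithm in $[-4a,4a]$, so it changes these ratios by at most $16a$. They remain at least $1/(\ell M^2)$.

Variables in different blocks have log odds ratios zero. The pair $(\sigma_1,\sigma_2)$ has log odds ratio zero under $P_\phi$, and at least $4a^2H$ under $\bar P$, where $H=\sum_j\chi_j^2$. So all these laws are MTP₂ of order at most $r$, and the graphs of $P_\phi$ and $\bar P$ differ in the edge $\sigma_1\sigma_2$.

**Edge strengths.** Changing one block variable changes the log density by at most $3$. Given all other variables, each of its values therefore has probability at most
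$$\big(1+(M-1)e^{-3}\big)^{-1}\le M^{-e^{-3}}.\tag{10}$$
In particular, $\mathbb EH\ge c\ell$.

Under the law proportional to $w$, the blocks are independent given $\sigma$. Each has density proportional to $\exp(T_j^2/(4\ell)+\gamma T_j)$, with $|\gamma|\le2/\ell$. Hoeffding's inequality for the uniform law, together with $|\gamma T_j|\le2$, gives $\mathbb E_\gamma T_j^2\le C\ell$ on this range of $\gamma$. The mean of $T_j$ vanishes at $\gamma=0$, and its derivative in $\gamma$ is the variance. Hence $|\mathbb E_\gamma T_j|\le C$, and $\mathbb ET^2\le C\ell^2$.

The same bound holds under $P_\phi$ and $\bar P$, whose densities relative to this law are at most $e^{8a\ell}\le2$. For a large absolute $C_1$, the event $\Omega=\{|T|\le C_1\ell\}$ therefore satisfies $\mathbb P(\Omega)\ge1/2$ and $\mathbb E[H\mathbf 1_\Omega]\ge c\ell$.

Fix a pair of variables, and a configuration of the others that has a completion in $\Omega$. The entries $\nu_{ij}$ of the conditional table are then within an absolute constant factor of one another. If its adjacent log odds ratios are at least $\theta\ge0$, the covariance of the scores $x_i$ and $x'_j$ is
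$$\sum_{i<i',\,j<j'}(x_{i'}-x_i)(x'_{j'}-x'_j)(\nu_{ij}\nu_{i'j'}-\nu_{ij'}\nu_{i'j})\ge c\theta.$$
All other configurations contribute nonnegative amounts. So the edge $\sigma_1\sigma_2$ of $\bar P$ has strength at least $ca^2\ell$, and every other edge has strength at least $c/(\ell M^2)$. All strengths are thus at least $c_0/(\ell M^4)$, for an absolute $c_0>0$.

**Indistinguishability.** Choose all values of the $\phi_j$ independently and uniformly. Suppose that, within every block, the $n$ observations have distinct values of $(y_3^j,\dots,y_\ell^j)$. The signs that they involve are then independent, so $\mathbb E_\phi P_\phi^{\otimes n}$ and $\bar P^{\otimes n}$ give this sample the same probability.

By (10) and the chain rule, the total variation distance between these two laws is therefore at most
$$\tfrac12\,\ell\,n^2M^{-e^{-3}(\ell-2)}.$$
Recovery with probability $3/4$ requires this distance to be at least $1/2$. Hence $n\ge cM^{c\ell}$.

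Take $M=\lfloor(c_0/(\ell\kappa))^{1/4}\rfloor$, so that (C-2) holds. If $r\kappa$ is at most a small absolute constant $c_1$, then $M\ge\max\{2,(r\kappa)^{-1/8}\}$. This gives $n\ge c(r\kappa)^{-cr}$. The bound for unrestricted order follows by taking $r=\lfloor c_1/\kappa\rfloor$. ∎

### D.2. Proof of Proposition 2

Let $h=16\kappa\le1/2$. Let $Z_2$ take the values $0,1,2,3$ with probabilities $\frac{1-h}2,\frac h2,\frac h2,\frac{1-h}2$. Given $Z_2$, let $Z_1$ and $Z_3$ be independent bits, with mean $1/4$ if $Z_2\le1$ and mean $3/4$ otherwise. This law is MTP₂, and its graph is a path.

Observe the bits exactly, with scores $0$ and $1$. Merge the two middle values of $Z_2$, and use the scores $0,\frac12,1$. The resolution is $h$, and direct calculation gives $\kappa_{12}=\kappa_{23}=3(1-h)/32\ge\kappa$.

For the second model, take this observed vector $Y$ as the latent vector, with no quantization. It is MTP₂ by (P1), and $\kappa_{12}$ and $\kappa_{23}$ are unchanged. The bits have covariance $1/16$ within the merged category and zero within the others. Hence $\kappa_{13}=h/16=\kappa$, and the graph is a triangle. ∎

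### D.3. Proof of Proposition 3

Let $L=\lfloor M/2\rfloor-1$. The variables are $\sigma_1,\sigma_2\in\{\pm1\}$ and $U,U'\in\{0,\dots,2L+1\}$. Call the levels $0$ and $1$ *low*, and the others *high*. Give the signs scores $0$ and $1$, the low levels scores $0$ and $1/3$, and the high levels any increasing scores in $[2/3,1]$.

For $\phi\in\{\pm1\}^L$, let $\chi=0$ on low levels, and let $\chi(2j)=\phi_j=-\chi(2j+1)$ for $1\le j\le L$. Let $v=1$ on low levels and $v=1/L$ on high levels. For $\Lambda>0$, put
$$w=v(U)\exp\Big((\sigma_1+\sigma_2)(U-U')-\Lambda\big(\max(U,1)-\max(U',1)\big)^2\Big),$$
$$P_\phi\propto w\prod_{i=1}^2\Big(1+\frac{\sigma_i\chi(U)}4\Big),\qquad\bar P\propto w\Big(1+\frac{\sigma_1\sigma_2\chi(U)^2}{16}\Big).$$

The adjacent log odds ratios of $(\sigma_i,U)$ are at least $2-2\log(5/3)>0$. Those of $(\sigma_i,U')$ equal $-2$. Those of $(U,U')$ and of $(\sigma_1,\sigma_2)$ are nonnegative. So these laws are edgewise monotone, and only $\bar P$ has the edge $\sigma_1\sigma_2$.

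As $\Lambda\to\infty$, each law concentrates on a low part, where $U,U'\le1$, and a high part, where $U=U'\ge2$. Each low configuration has probability at least $c$, and both parts have probability at least $c$ given $\sigma$. In this limit every edge has strength at least $c$:

- The pairs $(\sigma_i,U)$ and $(\sigma_i,U')$ obtain it from the low part. The high part contributes zero.
- The pair $(U,U')$ obtains it from the difference between the two parts. Its covariance within each part is nonnegative.
- Under $\bar P$, the scores of $(\sigma_1,\sigma_2)$ have conditional covariance $1/64$ on the high part and zero on the low part.

In the limit the normalizing constants also agree, because $\chi$ sums to zero on each pair $\{2j,2j+1\}$. For uniform $\phi$, the laws $\mathbb E_\phi P_\phi^{\otimes n}$ and $\bar P^{\otimes n}$ then coincide on samples in which $U$ falls in no such pair twice. Their total variation distance is at most $n^2/(2L)$, which is less than $1/2$ when $n<\sqrt L$.

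Strengths and total variation distances are continuous functions of the probability tables. For large finite $\Lambda$, the tables are positive, the strengths exceed an absolute $\kappa_0>0$, and the distance is still below $1/2$. Recovery with probability $3/4$ therefore requires $n\ge\sqrt L\ge c\sqrt M$. ∎
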